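# The Price of Blinded Cheaters: Minimax Rates for Heterogeneous Treatment Effects in Differentially Private Randomized Experiments

Claude

*Autonomous unpublished manuscript*

## Abstract

Randomized experiments can protect sensitive outcomes by collecting only randomized responses, but some participants ("cheaters") will not follow the protocol. Kancharla and Kang (2021) observed that cheaters who are blind to their treatment cancel out of a comparison of the two arms, even if they misreport their covariates. This paper determines how far that robustness extends from average to heterogeneous effects. We consider a binary outcome and a $\beta$-smooth conditional effect of $d$ covariates. The non-cheaters' covariate density is bounded above and below, and the cheaters' covariates are arbitrary.

For yes/no designs and cheaters who ignore both their treatment and their instructions, we find the minimax rate in terms of the sample size, the privacy loss, and the proportion of cheaters. A fixed proportion of cheaters leaves the $L_p$ rate unchanged if and only if $p\le 2+d/\beta$. At a single point, they slow the rate from $n^{-\beta/(2\beta+d)}$ to $n^{-\beta/(2\beta+2d)}$, which can be attained without disclosing anyone's covariates. The lower bounds cover adaptive designs. Also, we obtain the minimax regret of treatment rules for margin exponents up to $1/\beta$. We conclude with an example in which the effect is linear, its zero is the target, and the non-cheaters' covariate density is unknown. The best rate is $n^{-1/2}$ if cheaters ignore their instructions, and $n^{-1/4}$ if a fixed proportion of blinded cheaters may read them.

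## 1 Introduction

### 1.1 Motivation: Learning Who Benefits When Some Participants Cheat

An investigator who evaluates a program usually wants to know for whom it works, and not only whether it works on average. When the outcome is sensitive, such as whether a student paid attention to a lecture, the answer must come from participants who have reasons to hide their outcomes.

Kancharla and Kang (2021) proposed the robust, private randomized controlled trial (RP-RCT) for such settings. Each participant privatizes a binary outcome by forced randomized response (FRR), a variant of the method of Warner (1965). The sample is split between two FRRs in order to estimate the proportion of cheaters, following Clark and Desharnais (1998). The central assumption is that a cheater's answer does not depend on the treatment. Apart from this, cheaters may answer as they like and covariates may be corrupted. In the accompanying study of online lectures, the reported proportions of cheaters were between 24% and 40%.

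One stated purpose of the RP-RCT is to release individual data for later analyses, including analyses of heterogeneous effects. The cancellation of blinded cheaters works within every subgroup, so one might expect them to cost only a constant factor there, as they do for the average effect. However, cheaters who all report similar covariates can bury the non-cheaters of a small subgroup in noise. We ask how much this costs under the best possible design and estimator.

### 1.2 Review of Existing Results on Privacy, Contamination, and Heterogeneity

One line of work assumes that everyone follows the privacy protocol. Ohnishi and Awan (2023) obtained the minimax rate for the average effect under local differential privacy. Zhao et al. (2025) showed that if only outcomes are privatized, nonparametric regression and classification keep their classical rates with $n$ replaced by $n\min(\epsilon^2,1)$. If covariates are privatized too, the dimension $d$ in these rates becomes $2d$ (Berrett and Butucea, 2019; Berrett et al., 2021). This gap is a main argument for leaving covariates public.

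Another line of work lets a proportion $\lambda$ of the data be corrupted without restriction; see Cheu et al. (2021) and Li et al. (2023) for private data, and Zhao and Wan (2023) and Li and Neykov (2026) for regression. Such corruption creates bias, and consistent estimation is impossible for fixed $\lambda$. For example, Zhao and Wan showed that an attacker who concentrates on a small region forces a uniform error of order $\lambda^{1/(1+d)}$ for Lipschitz functions. Our cheaters also concentrate, but they can only add noise.

Two of our exponents have appeared in other models. Regression is slower where the design is sparse (Gaïffas, 2005), and our pointwise exponent is a boundary case of the weak-overlap rates of Dorn (2025). Our regret exponent is that of Audibert and Tsybakov (2007) for covariate densities that are not bounded below. In those models, informative observations are scarce but recognizable. In ours, they are plentiful everywhere but are mixed with uninformative ones. To our knowledge, minimax rates for heterogeneous effects with such cheaters have not been derived before.

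### 1.3 Our Contributions

We assume throughout that the outcome is binary, that the conditional effect among non-cheaters is $\beta$-Hölder on $[0,1]^d$, and that their covariate density is bounded above and below. We call a cheater *blinded* if their answer does not depend on the treatment, and *oblivious* if it does not depend on the instructions either.

Our main contribution is a set of matching upper and lower bounds for oblivious cheaters and yes/no designs, including adaptive ones. Table 1 lists the exponents. The theorems also give the dependence on the privacy loss and the proportion of cheaters, with no logarithmic gaps. For blinded cheaters, the same lower bounds hold for private designs with any answer format.

| Loss | No cheaters | Fixed proportion of cheaters |
|---|---|---|
| $L_p$, $1\le p\le 2+d/\beta$ | $\frac{\beta}{2\beta+d}$ | $\frac{\beta}{2\beta+d}$ |
| $L_p$, $2+d/\beta<p<\infty$ | $\frac{\beta}{2\beta+d}$ | $\frac{\beta+d/p}{2\beta+2d}$ |
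| Error at a point | $\frac{\beta}{2\beta+d}$ | $\frac{\beta}{2\beta+2d}$ |
| Regret, margin exponent $\alpha\le1/\beta$ | $\frac{\beta(1+\alpha)}{2\beta+d}$ | $\frac{\beta(1+\alpha)}{(2+\alpha)\beta+d}$ |

*Table 1: Exponent $s$ of the minimax rate $n^{-s}$ for yes/no designs, oblivious cheaters, and fixed privacy loss. The last row requires a sufficiently large margin constant.*

The upper bounds use a two-subsample FRR design and a regression tree whose splitting rule is the reverse of the usual one: it splits lightly populated cells and stops at crowded ones.

Also, we show that with a fixed proportion of oblivious cheaters, the optimal pointwise rate is attained by a design that keeps the covariates private. For this loss, the worst-case advantage of public covariates in yes/no designs shrinks to a constant factor.

Finally, we show that blinding alone does not preserve root-$n$ estimation even when the effect has a single unknown parameter. Suppose the effect is $x-\theta$, the non-cheaters' covariate density is unknown, and a fixed proportion of participants may be blinded cheaters. Then the best rate for $\theta$ over all private designs is $n^{-1/4}$.

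All proofs are in the supplementary materials at the end of the paper.

## 2 Setup, Review, and Definition of Cheaters

### 2.1 Review: Notation, Potential Outcomes, and Conditional Effects

Participant $i=1,\ldots,n$ has potential outcomes $Y_i(0),Y_i(1)\in\{0,1\}$ and an unobserved status $C_i$, which equals $1$ for a cheater and $0$ otherwise. Before treatment, the participant reports covariates $X_i\in[0,1]^d$. The vectors $(X_i,C_i,Y_i(0),Y_i(1))$ are i.i.d. Under treatment $A_i\in\{0,1\}$, the sensitive outcome is $Y_i=Y_i(A_i)$. Our estimand is the conditional average treatment effect (CATE) among non-cheaters,
$$\tau(x)=E[Y_i(1)-Y_i(0)\mid X_i=x,\ C_i=0].$$

We make the following assumptions.

- **(B1) Proportion of cheaters:** $\pi=\Pr(C_i=0)\ge1-\lambda$ for a known $\lambda\in[0,1)$.
- **(B2) Non-cheaters' covariates:** Given $C_i=0$, $X_i$ has a density $f$ with $1/2\le f\le2$.
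- **(B3) Smoothness:** Let $\ell$ be the largest integer strictly below $\beta>0$. All partial derivatives of $\tau$ of order $\ell$ are Hölder continuous with exponent $\beta-\ell$ and constant $L$.

The density $f$ need not be smooth. Nothing is assumed about the distribution of the cheaters' covariates, which may be fabricated or may truly be clustered.

### 2.2 Private Designs

A randomized map $\mathcal M$ is $\epsilon$-differentially private if $\Pr\{\mathcal M(y)\in T\}\le e^\epsilon\Pr\{\mathcal M(y')\in T\}$ for all inputs $y,y'$ and all measurable sets $T$.

In a *private design*, participants arrive one at a time. Having seen $X_i$ and all earlier data, the investigator chooses, possibly at random, a treatment $A_i$ and an instruction $S_i$. The instruction specifies an $\epsilon$-differentially private map $\mathcal M_{S_i}$, and a non-cheater answers $\widetilde Y_i=\mathcal M_{S_i}(Y_i)$. The design has *$K$ options* if all answers lie in a fixed set of size $K$, and it is a *yes/no design* if $K=2$.

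Our rates depend on the effective sample size
$$N=n(1-\lambda)^2\rho^2,\qquad \rho=\frac{e^\epsilon-1}{e^\epsilon+1},$$
and we assume $N\ge1$. The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide constants that may depend on $\beta,L,d$ and on the parameters $p,K,\alpha,\kappa,\lambda_0$ where these appear. The constants never depend on $n$, $\epsilon$ or $\lambda$.

### 2.3 Blinded and Oblivious Cheaters

A cheater draws $\widetilde Y_i$, with fresh randomness, from an unknown distribution. We consider two restrictions on it.

- **(B4) Blinded cheaters:** The distribution depends only on $X_i$ and $S_i$.
- **(B5) Oblivious cheaters:** The distribution depends only on $X_i$.

Assumption (B4) is assumption (A7) of Kancharla and Kang, stated conditionally on the covariates and averaged over the die roll. Assumption (B5) is stronger. It covers participants who always give the same answer and those who answer at random.

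Some addition to (B4) is needed to identify the size of the effect. A blinded cheater can apply $\mathcal M_{S_i}$ to a coin toss, and then looks exactly like a non-cheater on whom the treatment has no effect. As we show next, the sign of the effect is identified under (B4) alone.

## 3 A Mirrored RP-RCT and Its Optimality

### 3.1 Protocol

Treatment $A_i$ and subsample $S_i\in\{1,2\}$ are assigned by independent fair coins. In subsample 1, a private die instructs the participant to report $1$ with probability $(3-\rho)/4$, to report $0$ with probability $(1-\rho)/4$, and to report $Y_i$ with probability $\rho/2$. In subsample 2, the first two probabilities are exchanged. We call this the *mirrored design*.

Let $\sigma_i=1$ in subsample 1 and $\sigma_i=-1$ in subsample 2, and define
$$Z_i=2\widetilde Y_i-1,\qquad U_i=\frac2\rho(2A_i-1)Z_i,\qquad V_i=2\sigma_iZ_i.$$

The original RP-RCT instead uses two symmetric FRRs, which force each answer with probability $r$ in one subsample and $r'$ in the other. That choice does not suffice here. If cheaters answer $1$ with probability $c$ and the non-cheaters' mean outcome is $\mu$, then
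$$E(\widetilde Y_i\mid S_i=1)=\pi\{r+(1-2r)\mu\}+(1-\pi)c,$$
and likewise for subsample 2 with $r'$. Substituting these into the formula for the proportion of cheaters in Theorem 2 of Kancharla and Kang gives $(1-\pi)(1-2c)$. The formula is therefore correct when cheaters always answer $0$, but it returns zero when they toss fair coins. Mirroring removes this problem. Cheater detection with general FRRs is treated by Feth et al. (2017), and we claim no novelty for this step.

### 3.2 Differential Privacy Guarantee and Identification

**Theorem 1 (Privacy and Identification).** *In the mirrored design, each subsample's map is $\epsilon$-differentially private. Also,*
$$E[U_i\mid X_i,C_i]=(1-C_i)\tau(X_i)\ \text{ under (B4)},\qquad E[V_i\mid X_i,C_i]=1-C_i\ \text{ under (B5)}.$$

In words, $U_i$ is a noisy measurement of the effect, $V_i$ is a noisy indicator of being a non-cheater, and cheaters add only mean-zero noise to each. Under (B5), $\tau(x)=E[U_i\mid X_i=x]/E[V_i\mid X_i=x]$, a ratio familiar from instrumental variables (Angrist et al., 1996). The denominator can be arbitrarily close to zero where cheaters gather.

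### 3.3 Tree Estimator of the CATE

For a dyadic cube $Q$, let $h_Q$ be its side length and let $P_n(Q)$ be the fraction of all participants with $X_i\in Q$. Let $h_0$ be the smallest integer power of two with $Nh_0^{2\beta+d}\ge1$. Starting from $[0,1]^d$, we split a cube into its $2^d$ children whenever
$$h_Q>h_0\qquad\text{and}\qquad P_n(Q)\le Nh_Q^{2\beta+2d}.\tag{1}$$
The cubes that remain unsplit are the *leaves*. The reason for (1) is that, by (B2), the volume of a cube determines its expected number of non-cheaters up to a constant. An unusually large count thus signals more noise and calls for more smoothing.

Let $\psi$ be an orthonormal basis of the polynomials of degree at most $\ell$ on $[0,1]^d$, with first element $1$. Let $\psi_Q$ be $\psi$ composed with the rescaling of $Q$ onto $[0,1]^d$, and set it to zero outside $Q$. For $x$ in a leaf $Q$, define
$$\widehat b_Q=\sum_{i=1}^nU_i\psi_Q(X_i),\qquad \widehat G_Q=\sum_{i=1}^nV_i\psi_Q(X_i)\psi_Q(X_i)^\top,\qquad \widehat\tau(x)=\psi_Q(x)^\top\widehat G_Q^{-1}\widehat b_Q.$$
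We truncate $\widehat\tau$ to $[-1,1]$, and set it to zero if $\widehat G_Q$ is singular. If the function $\pi f$ is known, we may replace $\widehat G_Q$ by $n\pi\int\psi_Q\psi_Q^\top f$.

For $1\le p\le\infty$, let
$$R_p=N^{-\frac{\beta}{2\beta+d}}+\left(\frac\lambda N\right)^{\frac{\beta+d/p}{2\beta+2d}}.$$

**Theorem 2 (Rates of the Tree Estimator).** *Consider the mirrored design under (B1)–(B3). Suppose either that (B5) holds, or that (B4) holds and the version with known $\pi f$ is used. Then, for $1\le p<\infty$ and $x_0\in[0,1]^d$,*
$$E\|\widehat\tau-\tau\|_p\lesssim R_p,\qquad E|\widehat\tau(x_0)-\tau(x_0)|\lesssim R_\infty,\qquad E\|\widehat\tau-\tau\|_\infty\lesssim N^{-\frac{\beta}{2\beta+2d}}.$$

One estimator serves all of these losses, and it tolerates a majority of cheaters. The proof treats the cheaters as a budget. To force a large leaf of side $h$, they must spend a fraction of order $Nh^{2\beta+2d}$ of the sample, and that leaf adds order $h^{\beta p+d}$ to the $p$th power of the error. Cost and damage have the same exponent exactly when
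$$p=p^*=2+d/\beta.$$
Below $p^*$, cheaters do best by spreading out, and the first term of $R_p$ dominates. Above $p^*$, they gain by gathering in one place.

### 3.4 Cost of Cheaters in Any Private Design

An investigator might hope to do better by adapting the treatment probabilities or the privacy maps to the reported covariates. The next theorem rules this out.

**Theorem 3 (Lower Bound for the CATE).** *Consider either*

*(a) any private design, and all populations satisfying (B1)–(B4); or*

*(b) any private design with $K$ options, and all populations satisfying (B1)–(B3) and (B5).*

*For every estimator $\widetilde\tau$, $1\le p<\infty$ and $x_0\in[0,1]^d$,*
$$\sup E\|\widetilde\tau-\tau\|_p\gtrsim R_p,\qquad \sup E|\widetilde\tau(x_0)-\tau(x_0)|\gtrsim R_\infty,$$
*where the suprema are over the populations. The bounds persist if the investigator is told $\pi$, $f$, and the cheaters' covariate distribution. If $\lambda\ge\lambda_0>0$, they also persist when the investigator may choose each $X_i$ and recruit a random participant from among those who report that value.*

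Theorems 2 and 3 give the minimax rate in setting (b), and in setting (a) when $\pi f$ is known. We make three remarks.

First, a vanishing proportion of cheaters is enough to matter, since the pointwise rate deteriorates once $\lambda\gg N^{-d/(2\beta+d)}$. When $\lambda\ge\lambda_0$, the pointwise and uniform rates coincide, and the usual logarithmic factor between them disappears.

Second, for $\beta=1$, the second term of $R_\infty$ is the contamination term of Zhao and Wan (2023) at contamination level $\sqrt{\lambda/N}$. For fixed $\epsilon$ and $\lambda=m/n\le1/2$, this level is of order $\sqrt m/n$. In this sense, $m$ oblivious cheaters do as much damage as $\sqrt m$ unrestricted corruptions.

Third, the cost comes from allowing cheaters to give arbitrary answers, which is how Kancharla and Kang extended the model of Clark and Desharnais. If every cheater answered $0$, replacing $Z_i$ by $2\widetilde Y_i$ would preserve Theorem 1 and make each cheater's $U_i$ and $V_i$ exactly zero.

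### 3.5 Privatizing the Covariates

The RP-RCT leaves covariates unprotected. The following construction protects them as well, by adapting the one-bit random-sign technique of Bassily and Smith (2015).

**Theorem 4 (Private Covariates).** *Suppose (B1)–(B3) and (B5) hold. There is a yes/no design in which covariates are never disclosed and each non-cheater's answer is $\epsilon$-differentially private with respect to the pair $(X_i,Y_i)$. Under this design, an estimator $\widehat\tau_{\rm Priv}$ satisfies*
$$\sup_{x\in[0,1]^d}E|\widehat\tau_{\rm Priv}(x)-\tau(x)|\lesssim N^{-\frac{\beta}{2\beta+2d}}.$$

When $\lambda\ge\lambda_0$, this matches the lower bound of Theorem 3(b), which applies to investigators who see every covariate. For worst-case pointwise estimation with yes/no designs, asking participants to disclose their covariates then gains only a constant factor.

### 3.6 Learning Treatment Rules

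Often the goal is only to decide whom to treat. The *regret* of a rule $D:[0,1]^d\to\{0,1\}$ is the mean outcome that non-cheaters lose relative to the best rule,
$$\mathrm{Reg}(D)=\int|\tau(x)|\,\mathbf 1\big\{D(x)\ne\mathbf 1(\tau(x)>0)\big\}f(x)\,dx.$$
As in Audibert and Tsybakov (2007), we limit the size of the region where the decision is close.

- **(B6) Margin:** For constants $\alpha,\kappa>0$ and all $t>0$, the set $\{x:0<|\tau(x)|\le t\}$ has volume at most $\kappa t^\alpha$.

Let
$$R_{\rm Reg}=N^{-\frac{\beta(1+\alpha)}{2\beta+d}}+\left(\frac\lambda N\right)^{\frac{\beta(1+\alpha)}{(2+\alpha)\beta+d}}.$$

**Theorem 5 (Minimax Regret).** *Suppose (B1)–(B3) and (B6) hold.*

*(i) In the mirrored design under (B5), the rule $\mathbf 1(\widehat\tau>0)$ has expected regret $\lesssim R_{\rm Reg}$.*

*(ii) If $\beta\le1$, the same bound holds under (B4) alone for the rule that treats a leaf $Q$ when $\sum_{i:X_i\in Q}U_i>0$.*

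*(iii) Suppose $\alpha\le1/\beta$ and $\kappa$ exceeds a constant depending only on $\alpha,\beta,L,d,K$. In settings (a) and (b) of Theorem 3, with (B6) added, every estimated rule has worst-case expected regret $\gtrsim R_{\rm Reg}$.*

Neither rule uses $\alpha$, $\kappa$ or $f$. Without cheaters, a margin condition helps because the difficult region is small. That same smallness lets cheaters flood the region. For $\beta\le1$, under the conditions in (iii), parts (ii) and (iii) settle the problem over all private designs with blinding as the only assumption on the cheaters' answers.

## 4 Choosing a Cutoff for an Online Educational Program

### 4.1 Background and Motivation

Suppose that a lecture format helps students whose baseline score $x\in[0,1]$ exceeds a cutoff and harms the others. Suppose also that the investigator knows the form of the effect exactly:
$$\tau(x)=x-\theta,\qquad\theta\in[1/4,3/4].\tag{2}$$
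By Theorem 1, blinding identifies the sign of $\tau$ and hence $\theta$. One might then expect root-$n$ estimation, as for the average effect, with no need to count the cheaters.

### 4.2 Results

**Theorem 6 (Estimating a Cutoff).** *Suppose $d=1$ and that (2), (B1) and (B2) hold, with $f$ unknown and $\lambda\ge\lambda_0>0$.*

*(i) Under (B5), the minimax mean squared error for $\theta$ and the minimax regret over yes/no designs are both $\asymp N^{-1}$.*

*(ii) Under (B4), the minimax mean squared error for $\theta$ and the minimax regret over all private designs are both $\asymp N^{-1/2}$.*

*The mirrored design attains both rates.*

In words, locating the cutoff to within $\delta$ takes an effective sample size of order $\delta^{-2}$ with oblivious cheaters and $\delta^{-4}$ with blinded ones. The construction in (ii) divides the cheaters into two groups. A small group poses as unaffected non-cheaters far from the cutoff, which erases everything that extrapolating the line could reveal. The rest report scores near the cutoff and drown the remaining signal.

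The example also shows that Theorem 5(ii) cannot be extended to $\beta>1$ for all $\alpha$, whatever rule is used. Model (2) satisfies (B3) for every $\beta>1$ and (B6) with $\alpha=1$ and $\kappa=2$. An extension would give regret $\lesssim N^{-2\beta/(3\beta+1)}$, contradicting Theorem 6(ii).

## 5 Conclusion and Discussion

Blinded cheaters cancel out of a comparison of arms, but they decide where in the covariate space their noise goes. Under (B1)–(B3), with a fixed proportion of oblivious cheaters and yes/no designs, this costs nothing in rate for $L_p$ losses with $p\le2+d/\beta$. It costs a power of $n$ for larger $p$, for the effect at a point, and for treatment rules under the conditions of Theorem 5(iii). Adaptive designs do not avoid these costs, and a small modification of the RP-RCT pays no more than they require.

Our results are worst-case rates with unoptimized constants, and the tree uses the smoothness $\beta$ and the bound $\lambda$. We leave open adaptation to an unknown $\beta$. Outside model (2), we also leave open the minimax regret for $\alpha>1/\beta$, and under blinding alone for $\beta>1$.

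## Supplementary Materials

### A.1 Proof of Theorem 1

Write $y=2Y_i-1$. Given $X_i,A_i,S_i$ and $Y_i$, a non-cheater's $Z_i$ has mean $(\sigma_i+\rho y)/2$. Thus $Z_i=\sigma_i$ with probability $(3+\rho\sigma_iy)/4$ and $Z_i=-\sigma_i$ with probability $(1-\rho\sigma_iy)/4$. Changing $y$ changes either probability by a factor of at most $(1+\rho)/(1-\rho)=e^\epsilon$.

Since $2A_i-1$ and $\sigma_i$ are independent fair signs,
$$E[U_i\mid X_i,C_i=0]=E[(2A_i-1)(2Y_i-1)\mid X_i,C_i=0]=\tau(X_i),\qquad E[V_i\mid X_i,C_i=0]=1.$$
Given $X_i$ and $C_i=1$, the answer $Z_i$ is independent of $A_i$ under (B4), and of $\sigma_i$ under (B5). The corresponding conditional means are zero. ∎

### A.2 Proof of Theorem 2

Let $\mathcal F$ be generated by $(X_i,C_i)_{i\le n}$, so that the tree is $\mathcal F$-measurable. Let $\lambda_n=n^{-1}\sum_iC_i$, so that $E\lambda_n\le\lambda$. For a dyadic cube $Q$ with $h_Q\ge h_0$, put
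$$m_Q=n\pi h_Q^d,\qquad b_Q=\sum_{i:C_i=0}\tau(X_i)\psi_Q(X_i),\qquad G_Q=\sum_{i:C_i=0}\psi_Q(X_i)\psi_Q(X_i)^\top.$$
Matrix norms are operator norms. Steps 1–4 assume (B5).

**Step 1: A good event.** By (B2), the eigenvalues of $EG_Q$ lie in $[m_Q/2,2m_Q]$. Let $\eta_Q=\|G_Q-EG_Q\|/m_Q$, and let $\mathcal E\in\mathcal F$ be the event that $\eta_Q\le1/4$ for all dyadic cubes with $h_Q\ge h_0$.

Each entry of $G_Q$ is a sum of independent bounded terms with total variance $\lesssim m_Q$. Also, $m_Q\ge Nh_0^d\ge N^{2\beta/(2\beta+d)}$, and there are at most $2h_0^{-d}\le2N$ cubes. Bernstein's inequality gives
$$\Pr(\mathcal E^c)\lesssim N\exp\{-cN^{2\beta/(2\beta+d)}\}$$
for a constant $c>0$. This is $O(N^{-k})$ for every $k$. All our losses are bounded, so we may work on $\mathcal E$. On this event, the smallest eigenvalue of $G_Q$ is at least $m_Q/4$. The number of non-cheaters in $Q$, which is the first diagonal entry of $G_Q$, is at most $4m_Q$.

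**Step 2: Two properties of the leaves.** Every leaf satisfies
$$P_n(Q)\le N(2h_Q)^{2\beta+2d}.\tag{3}$$
For the root this follows from $N\ge1$. For any other leaf it follows from (1) applied to its parent.

Now consider a leaf with $h_Q\ge8h_0$. It was not split, so $P_n(Q)>Nh_Q^{2\beta+2d}\ge8h_Q^d$. On $\mathcal E$, non-cheaters contribute at most $4h_Q^d$ to $P_n(Q)$, so cheaters contribute at least $Nh_Q^{2\beta+2d}/2$. Since leaves are disjoint,
$$\sum_{\text{leaves }Q:\ h_Q\ge8h_0}h_Q^{2\beta+2d}\le\frac{2\lambda_n}{N}\qquad\text{on }\mathcal E.\tag{4}$$

**Step 3: The error on one leaf.** Let
$$e_Q=\sup_{x\in Q}|\widehat\tau(x)-\tau(x)|,\qquad \xi_Q=\frac{\|\widehat b_Q-b_Q\|+\|\widehat G_Q-G_Q\|}{m_Q}.$$
By (B3) and Taylor's theorem, there is a vector $w_Q$ with $\sup_Q|\tau-\psi_Q^\top w_Q|\lesssim h_Q^\beta$. Since $|\tau|\le1$ and $\psi$ is orthonormal, $\|w_Q\|\lesssim1$. On $\mathcal E$ we have $\|b_Q-G_Qw_Q\|\lesssim m_Qh_Q^\beta$, and therefore
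$$\|\widehat b_Q-\widehat G_Qw_Q\|\lesssim m_Q(h_Q^\beta+\xi_Q).$$
If $\xi_Q\le1/8$, the smallest singular value of $\widehat G_Q$ is at least $m_Q/8$, so $\|\widehat G_Q^{-1}\widehat b_Q-w_Q\|\lesssim h_Q^\beta+\xi_Q$. If $\xi_Q>1/8$, then $e_Q\le2\le16\xi_Q$. In both cases,
$$e_Q\lesssim h_Q^\beta+\xi_Q.\tag{5}$$

By Theorem 1, given $\mathcal F$, each entry of $\widehat b_Q-b_Q$ and of $\widehat G_Q-G_Q$ is a sum of $nP_n(Q)$ independent mean-zero terms of size $\lesssim1/\rho$. For each fixed $q\ge1$, Hoeffding's inequality and (3) give
$$E[\xi_Q^q\mid\mathcal F]^{1/q}\lesssim\frac{\sqrt{nP_n(Q)}}{\rho\,n\pi h_Q^d}\le\frac{\sqrt{P_n(Q)/N}}{h_Q^d}\lesssim h_Q^\beta.$$
Hence every leaf satisfies
$$E[e_Q^q\mid\mathcal F]\lesssim h_Q^{\beta q}\qquad\text{on }\mathcal E.\tag{6}$$

**Step 4: Summing over leaves.** Let $p\ge p^*$, so that $\beta p+d\ge2\beta+2d$. The leaves with $h_Q<8h_0$ have total volume at most one. For the others we use (4) and the inequality $\sum t_j^s\le(\sum t_j)^s$ for $t_j\ge0$ and $s\ge1$. On $\mathcal E$,
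$$E[\|\widehat\tau-\tau\|_p^p\mid\mathcal F]\lesssim\sum_{\text{leaves}}h_Q^{\beta p+d}\le(8h_0)^{\beta p}+\left(\frac{2\lambda_n}N\right)^{\frac{\beta p+d}{2\beta+2d}}.$$
We take $p$th roots and apply Jensen's inequality, noting that $(\beta+d/p)/(2\beta+2d)<1$ and $h_0<2N^{-1/(2\beta+d)}$. This gives $E\|\widehat\tau-\tau\|_p\lesssim R_p$. For $p<p^*$, use $\|\cdot\|_p\le\|\cdot\|_{p^*}$ and $R_{p^*}\le2N^{-\beta/(2\beta+d)}$.

By (4), the leaf containing $x_0$ has side at most $8h_0+(2\lambda_n/N)^{1/(2\beta+2d)}$. With (6) and Jensen's inequality, this gives the pointwise bound. For the uniform bound, take $q=2+2d/\beta$. On $\mathcal E$,
$$E[\max_Qe_Q^q\mid\mathcal F]\lesssim\sum_{\text{leaves}}h_Q^{2\beta+2d}\le(8h_0)^{2\beta+d}+\frac2N\lesssim\frac1N,$$
and $1/q=\beta/(2\beta+2d)$.

**Step 5: Known $\pi f$.** Here $\widehat G_Q=EG_Q$, and only (B4) is assumed. Inequality (5) reads $e_Q\lesssim h_Q^\beta+\|\widehat b_Q-b_Q\|/m_Q+\eta_Q$. The first two terms are handled as above. For the third, Bernstein's inequality gives, for each fixed dyadic cube with $h_Q\ge h_0$,
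$$E\eta_Q^q\lesssim m_Q^{-q/2}\le h_0^{\beta q}(h_0/h_Q)^{dq/2}.$$
The sum over all such cubes containing a given point is $\lesssim h_0^{\beta q}$. So this term adds $O(h_0^\beta)$ to the pointwise and $L_p$ risks. For $q=2+2d/\beta$, the sum over all such cubes is $\lesssim h_0^{\beta q-d}\lesssim1/N$, which gives the uniform bound. ∎

### A.3 Proof of Theorem 3

We use the two-point and Assouad methods (Tsybakov, 2009), with the chain rule for sequential mechanisms as in Duchi et al. (2018). All our lower bounds rest on the following lemma.

**Lemma 1 (Information Bound).** *Consider two populations in which $\pi=1-\lambda$ and $X_i$ has the same overall density $g$. Their non-cheaters have densities $f,f'$ satisfying (B2) and effects $\tau,\tau'$ bounded in absolute value by $3/4$, with*
$$\Pr\{Y_i(a)=1\mid X_i=x,C_i=0\}=\frac{1+(2a-1)\tau(x)}2$$
*and likewise for $\tau'$. Suppose that one of the following holds.*

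*(a) Every cheater applies the assigned map to a fair coin. In this case, set $K=1$.*

*(b) The design has $K$ options, every cheater chooses uniformly among them, and $f=f'$.*

*Then, under any such private design, the Kullback–Leibler divergence between the two laws of the data is at most*
$$\frac{4KN}n\sum_{i=1}^nE\left[\left(\frac{f\tau-f'\tau'}{g}\right)^2(X_i)\right]=4KN\int\frac{(f\tau-f'\tau')^2}{g}.\tag{7}$$
*The left side remains a bound if the investigator chooses the $X_i$.*

*Proof.* Fix the past, $X_i=x$, $A_i=a$ and $S_i$. Let $\mu_y$ be the law of $\mathcal M_{S_i}(y)$, and put $\bar\mu=(\mu_1+\mu_0)/2$ and $\Delta=(\mu_1-\mu_0)/2$. Privacy gives $|d\Delta/d\bar\mu|\le\rho$. The participant is a non-cheater with probability $\phi=\pi f(x)/g(x)$ in the first population and $\phi'=\pi f'(x)/g(x)$ in the second.

The two laws of the answer are
$$W+(2a-1)\phi\tau(x)\Delta\qquad\text{and}\qquad W+(2a-1)\phi'\tau'(x)\Delta.$$
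In case (a), $W=\bar\mu$. In case (b), $W=\phi\bar\mu+(1-\phi)\nu$, where $\nu$ is uniform. In both cases $W\ge\phi'\bar\mu$ and $W\ge\bar\mu/K$, so the second law is at least $W/4\ge\bar\mu/(4K)$. The $\chi^2$ divergence, and hence the Kullback–Leibler divergence, is at most
$$4K\rho^2\{\phi\tau(x)-\phi'\tau'(x)\}^2.$$
Given the past, $(X_i,A_i,S_i)$ has the same law in both populations. The chain rule gives (7). ∎

The cheaters in case (a) satisfy (B4), and those in case (b) satisfy (B5).

**A family of populations.** Let $\varphi(u)=(1-16\|u\|^2)_+^\beta$ on $\mathbb R^d$. Its derivatives of order $\ell$ are $(\beta-\ell)$-Hölder. Take $k$ cubes $Q_j$ of side $h\le1$, with disjoint interiors and centers $x_j\in[0,1]^d$. For $\omega\in\{-1,1\}^k$, let
$$\tau_\omega(x)=\gamma h^\beta\sum_{j=1}^k\omega_j\,\varphi\left(\frac{x-x_j}h\right).$$
The bumps have disjoint supports. We may therefore fix a constant $\gamma>0$ such that (B3) holds for every $\omega$ and $\gamma^2\le1/(32K)$.

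Let $\pi=1-\lambda$ and $f=1$, with outcomes and cheaters' answers as in Lemma 1. The cheaters' covariates are uniform on $[0,1]^d\cap\bigcup_jQ_j$. Thus $\pi$, $f$ and the cheaters' covariate distribution do not depend on $\omega$. On this union, $g\ge g_0=\max\{1,\lambda/(kh^d)\}$. Suppose that
$$Nh^{2\beta+d}\le g_0.\tag{8}$$
By (7), changing one sign gives divergence at most $16K\gamma^2Nh^{2\beta+d}/g_0\le1/2$. By Pinsker's inequality, the total variation distance is at most $1/2$. So, for uniformly random $\omega$ and any estimator $\widehat\omega$, the number $H$ of wrong signs satisfies
$$EH\ge k/4.\tag{9}$$

**$L_p$ loss.** Place the cubes inside $[0,1]^d$. Let $\widehat\omega_j$ be the sign whose bump is closer to $\widetilde\tau$ in $L_p(Q_j)$. Then
$$\|\widetilde\tau-\tau_\omega\|_p\gtrsim h^{\beta+d/p}H^{1/p}\ge h^\beta(kh^d)^{1/p}H/k.$$
By (9), the worst-case risk is $\gtrsim h^\beta(kh^d)^{1/p}$. The choice $h=N^{-1/(2\beta+d)}$ and $k=\lfloor1/h\rfloor^d$ satisfies (8) and gives the first term of $R_p$. If $\lambda>0$, the choice $h=(\lambda/N)^{1/(2\beta+2d)}$ and $k=1$ satisfies (8) and gives the second.

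**Pointwise loss.** Take $k=1$, $x_1=x_0$, and either of these two values of $h$. Let $\widehat\omega_1$ be the sign of $\widetilde\tau(x_0)$. A wrong sign forces an error of at least $\gamma h^\beta$, so (9) gives both terms of $R_\infty$.

**Targeted recruitment.** Each $X_i$ lies in the support of at most one bump. For each $\omega$, the left side of (7), averaged over the $k$ sign changes, is thus at most
$$\frac{16K\gamma^2Nh^{2\beta}}{kg_0^2}\le\frac{16K\gamma^2}{kh^dg_0}\le\frac{16K\gamma^2}{\lambda},$$
where the first inequality uses (8). Take $\gamma^2\le\lambda_0/(32K)$. By Pinsker's and Jensen's inequalities, the average total variation distance is at most $1/2$, and (9) still holds. ∎

### A.4 Proof of Theorem 4

Let $h$ be the smallest integer power of two with $Nh^{2\beta+2d}\ge1$. Partition $[0,1]^d$ into cubes of side $h$, and let $Q(x)$ be the cube containing $x$. Let $F_1(x,y),\ldots,F_J(x,y)$ list the entries of the vector $(2y-1)\psi_{Q(x)}(x)$ and of the matrix $\psi_{Q(x)}(x)\psi_{Q(x)}(x)^\top$. They are bounded in absolute value by a constant $c_0$.

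Assign $A_i$ by a fair coin. Independently, give participant $i$ a uniform index $j_i\in\{1,\ldots,J\}$ and an independent fair sign $\sigma_{iQ}$ for each cube. A non-cheater answers $Z_i\in\{-1,1\}$ with mean
$$\rho\,\sigma_{iQ(X_i)}F_{j_i}(X_i,Y_i)/c_0.$$
Whatever $(X_i,Y_i)$ is, each answer has probability between $(1-\rho)/2$ and $(1+\rho)/2$. This proves privacy.

Let $T_{ijQ}=(Jc_0/\rho)\mathbf 1(j_i=j)\sigma_{iQ}Z_i$. Averaging over the instruction, and using (B5) for cheaters,
$$E[T_{ijQ}\mid X_i,C_i,A_i,Y_i]=\mathbf 1(C_i=0,X_i\in Q)F_j(X_i,Y_i).$$
Form $\widehat b_Q$ from the sums $\sum_i(2A_i-1)T_{ijQ}$ for the vector entries, and $\widehat G_Q$ from the sums $\sum_iT_{ijQ}$ for the matrix entries. These are unbiased for $Eb_Q$ and $EG_Q$, with root mean squared errors $\lesssim\sqrt n/\rho\le m_Qh^\beta$.

Define $\widehat\tau_{\rm Priv}$ from them as in Section 3.3. The proof of (5) applies with $Eb_Q,EG_Q$ in place of $b_Q,G_Q$, and the bounds it needs now follow directly from (B2) and (B3). Hence $E\sup_Q|\widehat\tau_{\rm Priv}-\tau|\lesssim h^\beta$ for every cube $Q$. ∎

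### A.5 Proof of Theorem 5

**Parts (i) and (ii).** If $\beta\le1$, then $\psi=1$ and $G_Q$ is a scalar, which is positive on $\mathcal E$. The rule in (ii) then treats exactly where the infeasible estimator $\widehat b_Q/G_Q$, truncated to $[-1,1]$, is positive. Step 3 of Section A.2, with $\widehat G_Q=G_Q$, shows that this estimator satisfies (6) under (B4) alone. So it suffices to bound the regret of the sign of an estimator satisfying (6). A mistake at $x\in Q$ implies $|\tau(x)|\le e_Q$.

Let
$$h_1=\max\left\{8h_0,\ (\lambda/N)^{1/((2+\alpha)\beta+d)}\right\},\qquad t=h_1^\beta,$$
so that $t^{1+\alpha}\asymp R_{\rm Reg}$. We work conditionally on $\mathcal F$, on the event $\mathcal E$.

For leaves with $h_Q<h_1$, apply Markov's inequality and (6) with $q=\alpha+2$. Their total expected regret is at most a constant times
$$\int_{\tau\ne0}|\tau|\min\{1,(t/|\tau|)^{\alpha+2}\}\le\kappa t^{1+\alpha}+\sum_{j\ge0}t\,2^{-j(\alpha+1)}\kappa(2^{j+1}t)^\alpha\lesssim t^{1+\alpha}.$$
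Here we applied (B6) to the sets $\{0<|\tau|\le t\}$ and $\{2^jt<|\tau|\le2^{j+1}t\}$.

A leaf with $h_Q\ge h_1$ has regret at most $2h_Q^de_Q$. By (6) and (4), the total expected regret of these leaves is at most a constant times
$$\sum_{\text{leaves }Q:\ h_Q\ge h_1}h_Q^{\beta+d}\le h_1^{-\beta-d}\,\frac{2\lambda_n}N.$$
The right side has expectation at most $2h_1^{-\beta-d}h_1^{(2+\alpha)\beta+d}=2t^{1+\alpha}$.

**Part (iii).** Use the family in Section A.3 with $k=\lfloor h^{\alpha\beta/d-1}\rfloor^d$. Since $\alpha\beta\le1$, these cubes fit in $[0,1]^d$, and $2^{-d}h^{\alpha\beta}\le kh^d\le h^{\alpha\beta}$.

The set $\{0<\varphi\le s\}$ has volume $\lesssim\min(1,s)^{1/\beta}\le s^\alpha$. Hence $\{0<|\tau_\omega|\le s\}$ has volume at most a constant times
$$kh^d\left(\frac{s}{\gamma h^\beta}\right)^\alpha\le\gamma^{-\alpha}s^\alpha,$$
and (B6) holds once $\kappa$ is large enough.

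Given a rule, let $\widehat\omega_j=1$ if the treated set carries at least half the integral of the $j$th bump, and let $\widehat\omega_j=-1$ otherwise. Each wrong sign costs regret $\gtrsim h^{\beta+d}$. Under (8), inequality (9) gives expected regret $\gtrsim kh^{\beta+d}\gtrsim h^{\beta(1+\alpha)}$. Both $h=N^{-1/(2\beta+d)}$ and, if $\lambda>0$, $h=(\lambda/N)^{1/((2+\alpha)\beta+d)}$ satisfy (8). They give the two terms of $R_{\rm Reg}$. ∎

### A.6 Proof of Theorem 6

By (B2), for $t\in[0,1]$ the rule $\mathbf 1(x>t)$ has regret between $(t-\theta)^2/4$ and $(t-\theta)^2$. For the upper bounds, it therefore suffices to bound either loss.

**Upper bound in (i).** Let $\widehat\theta=\sum_i(V_iX_i-U_i)/\sum_iV_i$, truncated to $[0,1]$ and set to zero if the denominator vanishes. By Theorem 1, $EV_i=\pi$, and $T_i=V_i(X_i-\theta)-U_i$ has mean zero. Also, $|T_i|\le4/\rho$ and $|V_i|=2$.

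Write $\bar T$ and $\bar V$ for the sample means. If $\bar V\ge\pi/2$, then $|\widehat\theta-\theta|\le2|\bar T|/\pi$. Otherwise, $|\widehat\theta-\theta|\le1\le2|\bar V-\pi|/\pi$. Hence $E(\widehat\theta-\theta)^2\le80/N$.

**Upper bound in (ii).** We maximize empirical welfare (Kitagawa and Tetenov, 2018). Let $\widehat\theta$ maximize
$$\widehat W(t)=\frac1n\sum_iU_i\mathbf 1(X_i>t)$$
over $t\in[0,1]$. By Theorem 1, its mean is $W(t)=\pi\int_t^1\tau f$, so the rule $\mathbf 1(x>t)$ has regret $\{W(\theta)-W(t)\}/\pi$. Symmetrization, followed by Doob's maximal inequality with the observations ordered by $X_i$, gives $E\sup_t|\widehat W(t)-W(t)|\le8/(\rho\sqrt n)$. The expected regret is thus at most $16/(\pi\rho\sqrt n)\le16N^{-1/2}$.

**Lower bounds.** Write $u=x-1/2$. For $0<\delta<1/4$, compare $\theta_\pm=1/2\pm\delta$, that is, $\tau_\pm=u\mp\delta$. In both constructions below, the non-cheaters' density equals one on $|u|\le2\delta$. The two regrets of any rule therefore sum to at least $\int_{|u|<\delta}(\delta-|u|)\,du=\delta^2$. The two squared errors of any estimate also sum to at least $\delta^2$. If the divergence in (7) is at most $1/2$, so is the total variation distance, and the worst-case risk is at least $\delta^2/4$ for either loss.

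For (i), let all covariates be uniform and apply Lemma 1(b) with $K=2$. The divergence is at most $32N\delta^2$, so we may take $\delta=N^{-1/2}/8$.

For (ii), let $\pi=1-\lambda$ and define
$$f_\pm=1\pm\frac\delta u\,\mathbf 1(|u|>2\delta),\qquad g=\pi\max(f_+,f_-)+w\,\mathbf 1(|u|\le2\delta).$$
The perturbations are odd in $u$, so $f_\pm$ are densities, with values in $[1/2,3/2]$. The function $g$ integrates to one when
$$4\delta w=\lambda-2\pi\delta\log\frac1{4\delta}.$$
If $\delta$ is below a constant depending on $\lambda_0$, then $w\ge\lambda/(8\delta)$.

Give the cheaters the covariate density $(g-\pi f_\pm)/\lambda$, which is nonnegative and integrates to one. Both populations then have overall density $g$. Let the cheaters answer as in Lemma 1(a).

For $|u|>2\delta$, the two signals agree exactly:
$$f_+\tau_+=\frac{(u+\delta)(u-\delta)}u=f_-\tau_-.$$
For $|u|\le2\delta$, they differ by $2\delta$, and $g\ge\lambda/(8\delta)$. By (7), the divergence is at most
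$$4N\cdot4\delta\cdot(2\delta)^2\cdot\frac{8\delta}\lambda=\frac{512N\delta^4}\lambda.$$
Taking $\delta=cN^{-1/4}$, for a small constant $c>0$ depending on $\lambda_0$, completes the proof. ∎
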